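# The minimax rate for function-on-scalar regression with bump outliers

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bump outliers; exponential squared loss; functional data analysis; minimax lower bound; variable selection.

*MSC 2020:* Primary 62G35; secondary 62C20, 62R10.

*Abstract:* A bump outlier is a disturbance added to a curve on a short interval. We study function-on-scalar regression when an expected proportion $\eta$ of the $n$ curves carry one bump of arbitrary shape, height and position, independent of the errors. The error process has an unknown symmetric law and may have Cauchy tails. The design is bounded and includes an intercept, and the coefficients are bounded splines with fixed knots. For bumps shorter than a quarter of the shortest knot interval, we show that the minimax integrated squared error is of order $n^{-1}+\min(\eta^2,n^{-1/3})$ for all $\eta\in[0,1]$. Exponential squared loss with a large fixed tuning parameter has maximal risk of order $n^{-1}+\eta^2$. It is therefore rate optimal exactly when $\eta=O(n^{-1/6})$, whereas a minimum distance estimator remains consistent even if every curve is contaminated. With $\ell$ sufficiently short bumps per curve and a known error law, we obtain the rate $n^{-1/(2\ell+1)}$, which is optimal for Ornstein–Uhlenbeck errors and fixed $\eta>0$.

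## 1. INTRODUCTION

Curves recorded in imaging and monitoring studies are often damaged locally. A movement of the subject or a brief instrument fault distorts one stretch of a curve and leaves the remainder intact. A function-on-scalar model for such data is

$$Y_i(t)=x_i^T\beta(t)+B_i(t)+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^p$ contains the predictors, $\beta=(\beta_1,\dots,\beta_p)^T$ contains the functional coefficients, and $\epsilon_i$ is an error process. The bump $B_i$ is independent of $\epsilon_i$ and vanishes outside an interval of length $v$. It is present in an expected proportion $\eta$ of the curves.

Cai, Xue & Cao (2022) estimated $\beta$ by combining a group SCAD penalty with the exponential squared loss (ESL) $\phi_h(y)=1-\exp(-y^2/h)$ of Wang et al. (2013). Their theory treats $B_i=0$ under the condition

$$\mathbb E\phi_h'(\epsilon(t))=0\quad\text{and}\quad \mathbb E\phi_h''(\epsilon(t))>0\qquad\text{for all }t\text{ and all }h>0. \tag{C4}$$

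They examined bumps by simulation, in their Setting (II). Those bumps have random signs and so cause no bias. This leaves open what ESL, or any other method, can achieve against general bumps.

Several lines of work bear on the question. Cai & Yuan (2011) found the optimal rates for uncontaminated, discretely sampled curves. Kalogridis & Van Aelst (2023) and Kalogridis, Nagy & Cavazzutti (2026) obtained such rates for M-estimators. Hammouda, Ndaoud & Seghouane (2024) proved minimax properties of ESL in linear regression with adversarial outliers. Alqallaf et al. (2009) and Liu et al. (2021) studied the replacement of individual cells of a data matrix.

The closest results concern mean-shift contamination, in which a shift independent of the noise is added to a minority of observations. For univariate Gaussian noise and fixed $0<\eta<1/2$, Kotekal & Gao (2025) showed that the minimax squared error is of order $1/\log n$; see Diakonikolas et al. (2025) for the multivariate problem. Diakonikolas et al. (2026) treated general known noise laws. They showed that consistency is impossible when the characteristic function of the noise has bounded support.

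These mean-shift results do not use the fact that a bump is local. Consider three points so far apart that a bump can cover only one of them, and let $\mu_1,\mu_2,\mu_3$ be the means of the bump there. If moments exist and the error process is symmetric, the joint third cumulant of the three responses is $2\mu_1\mu_2\mu_3$. A bias of size $\delta$ thus leaves a trace of size $\delta^3$, which suggests that it can be removed when $\delta\gg n^{-1/6}$.

In this article we prove that this is the exact order, with no moment condition on the bumps. For fixed-knot splines, sufficiently short bumps and an unknown symmetric error law, the minimax integrated squared error is of order

$$n^{-1}+\min(\eta^2,n^{-1/3}).$$

The lower bound holds even if all bumps are required to be large. We also show that no estimator that is consistent under (C4) alone can remove the bias of order $\eta$. Further results treat several bumps per curve and variable selection.

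Some of our tools are borrowed. Removing an unknown symmetric law by reflection, or through the phase of a characteristic function, is an idea of Bordes, Mottelet & Vandekerkhove (2006), Hunter, Wang & Hettmansperger (2007) and Butucea & Vandekerkhove (2014). Wang, Chai & Gao (2026) used trigonometric moments for mean-shift contamination. Our estimator follows the minimum distance principle of Yatracos (1985). The lower bounds use band-limited noise, as in Diakonikolas et al. (2026), and moment matching, which gives similar exponents for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). Here the mixing law is nonparametric, and the exponent comes from its sparsity. To our knowledge, the rates above and Lemmas 1 and 2 are new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. ESTIMATION METHOD

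The curves are observed at $t_k=k/m$, $k=1,\dots,m$, and we write $Y_{ik}=Y_i(t_k)$ and $\epsilon_{ik}=\epsilon_i(t_k)$. Fix $v\in(0,1]$ and put $w=\lfloor vm\rfloor$. A *window* is a set of at most $w$ consecutive grid points. Each $B_i$ is supported on at most $\ell$ windows, the main case being $\ell=1$.

Let $\mathcal S$ be the space of splines of order $q$ with fixed knots, and let $H$ be the length of the shortest knot interval. Polynomials correspond to $H=1$. Put $\mathcal B=\{b\in\mathcal S^p:\sup_t\|b(t)\|\le L\}$. The constants $M$ and $\sigma$ below bound the predictors and the scale of the errors; see Section 3.

The ESL estimator is

$$\tilde\beta\in\arg\min_{b\in\mathcal B}\sum_{i=1}^n\sum_{k=1}^m\phi_h\{Y_{ik}-x_i^Tb(t_k)\}.$$

Our second estimator examines $N$ grid points at a time. Call a set $T$ of $N$ grid indices *separated* if its elements differ pairwise by at least $w$. The restriction of $B_i$ to such a set is $\ell$-sparse, that is, it has at most $\ell$ nonzero coordinates. Put $E=\{-1,0,1\}^N$ and

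$$\omega=\min\{(20ML)^{-1},(8N^2\sigma)^{-1}\},\qquad \Phi_{iT}=\big(\exp(\mathrm i\omega s^TY_{iT})\big)_{s\in E},$$

where $Y_{iT}=(Y_{ik})_{k\in T}$. We regard $\mathbb C^E$ as a real Euclidean space.

For a random vector $A\in\mathbb R^N$, let $\varphi_A=(\mathbb Ee^{\mathrm is^TA})_{s\in E}$. Let $\mathcal K$ be the compact convex set of all $\varphi_A$ with $A$ almost surely $\ell$-sparse. Let $\Theta$ consist of the pairs $\theta=(b,\lambda)$, where $b$ is a $p\times N$ matrix with columns of norm at most $L$, and $\lambda\in[1/2,1]^E$. Here $\lambda$ represents the characteristic function of the errors. For $\|x\|\le M$, define the compact convex set

$$\mathcal C_\theta(x)=\Big\{\big(\lambda(s)\,e^{\mathrm i\omega s^Tb^Tx}\varphi(s)\big)_{s\in E}:\varphi\in\mathcal K\Big\}.$$

Let $z$ be the point of least norm in $\mathcal C_\theta(x)-\mathcal C_{\theta'}(x)$. Put $u_{\theta,\theta'}(x)=z/\|z\|$, or $0$ if $z=0$, and let $\mathcal U=\{u_{\theta,\theta'}:\theta,\theta'\in\Theta\}$. We measure lack of fit on $T$ by

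$$\mathcal L_T(\theta)=\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\ \min_{y\in\mathcal C_\theta(x_i)}\langle u(x_i),\Phi_{iT}-y\rangle .$$

With $b_T=(b(t_k))_{k\in T}$, the minimum distance estimator is

$$\hat\beta\in\arg\min_{b\in\mathcal B}\ \sum_{T\text{ separated}}\ \min_{\lambda\in[1/2,1]^E}\mathcal L_T(b_T,\lambda). \tag{2}$$

If the error law is known, we do not minimize over $\lambda$ and use $\lambda_T(s)=\mathbb E\cos(\omega s^T\epsilon_{1T})$. The criterion is continuous in the parameter and the data, so a measurable minimizer exists. It does not involve $\eta$.

## 3. MINIMAX PROPERTIES

The loss is the integrated squared error $\mathrm{ISE}(b)=\int_0^1\|b(t)-\beta(t)\|^2dt$. We impose the following conditions.

- (A1) The $x_i$ are nonrandom, $x_{i1}=1$ and $\|x_i\|\le M$. The smallest eigenvalue of $n^{-1}\sum_ix_ix_i^T$ is at least $\rho_0>0$.
- (A2) $\beta\in\mathcal B$.
- (A3) The vectors $\epsilon_i=(\epsilon_{ik})_{k\le m}$ are i.i.d., $\epsilon_i$ and $-\epsilon_i$ have the same law, and $\mathbb E|\epsilon_{ik}|^{1/2}\le\sigma^{1/2}$ for all $k$.
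- (A4) The $B_i$ are independent of each other and of the errors. Each is supported on at most $\ell$ windows, and $n^{-1}\sum_i\mathbb P(B_i\ne0)\le\eta$.

Condition (A3) places no limit on the strength of dependence within a curve. It covers the Gaussian and the normal–Cauchy errors simulated by Cai, Xue & Cao (2022). Under (A4) the windows may be random, and the law of $B_i$ may depend on $i$ and hence on $x_i$. Deterministic bumps are included.

Let $\mathcal R_n$ be the infimum over all estimators of the supremum of $\mathbb E\,\mathrm{ISE}$ over (A2)–(A4), for a given design satisfying (A1). Let $\mathcal R_n(F)$ be the same quantity when the errors have a known law $F$ satisfying (A3).

Throughout, $m\ge m_0$. Unless stated otherwise, $m_0$, the positive constants $c$ and $C$, and the constants implicit in $\asymp$ depend only on $p,M,\rho_0,\mathcal S,L,\sigma,v$ and $\ell$.

**Theorem 1.** *Let $\ell=1$ and $v<H/4$. Then, uniformly in $n$, $m$ and $\eta\in[0,1]$,*

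$$\mathcal R_n\asymp n^{-1}+\min(\eta^2,n^{-1/3}).$$

*The estimator (2) with $N=5$ has risk at most $Cn^{-1/3}$ for every $\eta$. The lower bound holds for every $v$. It still holds, with a constant depending on $e_0$, if all nonzero values of the bumps must exceed a given $e_0$ in absolute value.*

**Remark 1.** The lower bound uses only constant coefficient functions, so no smoothness assumption can improve it. Some restriction like (A2) is needed for the upper bound, since for $\eta=1$ a coefficient supported in one window can be absorbed into the bumps. If $\mathcal B$ is replaced by the set of all grid functions bounded by $L$, inequality (7) below still applies. It bounds the error of the fitted curves, on average over $i$, by $O_p(n^{-1/6})$ outside any fixed fraction $\alpha>4v$ of the grid.

**Theorem 2.** *Let $\ell=1$.*

*(i) Fix $h\ge16(100\sigma+2ML)^2$. The maximal risk of $\tilde\beta$ over (A2)–(A4) is of order $n^{-1}+\eta^2$, with constants depending also on $h$.*

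*(ii) Let $\eta\in(0,1]$ and $d=c\eta$. There are an error process $\epsilon$ satisfying (A3), a bump $B$ satisfying (A4), and a mean-zero process $\epsilon^*$ satisfying (C4), none depending on $n$ or $m$, such that $\epsilon+B=d+\epsilon^*$. Consequently, if an estimator is consistent for uncontaminated data whenever (C4) holds, its ISE tends to $d^2$ in probability in model (1) with $\beta=0$ and these errors and bumps.*

**Remark 2.** Under the conditions of Theorem 1, $\tilde\beta$ is rate optimal exactly when $\eta=O(n^{-1/6})$. By part (ii), no penalty or data-driven choice of $h$ removes the bias while retaining consistency under (C4). The improvement in Theorem 1 comes from symmetry of the whole error process; symmetry at each point separately is not enough.

The next theorem allows several bumps per curve.

**Theorem 3.** *Let $\ell\ge1$.*

*(i) If $v<H/(2\ell)$, then $\mathcal R_n(F)\le Cn^{-1/(2\ell+1)}$ for every $F$ and $\eta$.*

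*(ii) Let $\eta>0$ and $F=N(0,\Gamma)$, where $\Gamma-c_0(e^{-|t_j-t_k|})_{j,k}$ is positive semidefinite for some $c_0>0$. Then $\mathcal R_n(F)\ge cn^{-1/(2\ell+1)}$ for every $v$, with $c$ depending also on $\eta$ and $c_0$. This holds even if all coefficients except an arbitrary one are known to be zero.*

*(iii) If $v<H/(4\ell)$, then $\mathcal R_n\le Cn^{-1/(4\ell+1)}$ for every $\eta$.*

*(iv) Let $\eta=1$. If $v>1/(2\ell)$, then $\mathcal R_n(F)\ge c$ for every $F$. If $v>1/(4\ell)$, then $\mathcal R_n\ge c$.*

**Remark 3.** Part (ii) covers Ornstein–Uhlenbeck errors, with or without added Gaussian measurement noise. For fixed $m$ it covers every nonsingular $\Gamma$. With one bump and fixed $\eta>0$, knowing such a law does not improve the rate in Theorem 1. By part (iv), the constants $1/4$, $1/(2\ell)$ and $1/(4\ell)$ in the restrictions on $v$ are best possible for polynomial coefficients and $\eta=1$.

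**Corollary 1.** *Let $\ell=1$ and $v<H/4$, and fix $\eta>0$. Suppose that every nonzero $\beta_j$ has $L_2$ norm at least $b_n$. The set $\{j:\|\hat\beta_j\|_{L_2}>b_n/2\}$ equals $\{j:\beta_j\neq0\}$ with probability at least $1-Cn^{-1/3}b_n^{-2}$. If $b_n\le cn^{-1/6}$, with $c$ depending also on $\eta$, every selection rule has worst-case error probability at least $1/4$.*

## 4. DISCUSSION

Under the conditions of Theorem 1, the bias of order $\eta$ incurred by ESL can be reduced to order $n^{-1/6}$ and no further. The same order is the smallest signal that permits reliable variable selection at a fixed contamination level.

Three limitations remain. First, the upper bounds for $\hat\beta$ require short bumps. The value $v=0.5$ simulated by Cai, Xue & Cao (2022) is covered by the lower bounds in Theorems 1 and 3(ii) and by Theorem 2, but not by those upper bounds. Second, for $\ell\ge2$, fixed $\eta>0$ and an unknown error law, we have only placed the minimax risk between $n^{-1/(2\ell+1)}$ and $n^{-1/(4\ell+1)}$. Third, the estimator (2) is designed to establish the rate, and we give no efficient algorithm for it.

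## APPENDIX

### A.1. A Separation Inequality

**Lemma 1.** *Let $A,A'$ be $\ell$-sparse random vectors in $\mathbb R^N$, let $\lambda,\lambda'\in[1/2,1]^E$, and let $d\in\mathbb R^N$ satisfy $0<\delta\le|d_k|\le1/10$ for all $k$. Put*

$$\tau=\max_{s\in E}\big|\lambda(s)\varphi_A(s)-\lambda'(s)e^{\mathrm is^Td}\varphi_{A'}(s)\big|.$$

*Then $\tau\ge c\delta^r$, with $c$ depending only on $\ell$, in each of the following cases:*

*(a) $\lambda=\lambda'$ and $N=r=2\ell+1$;*

*(b) $N=r=4\ell+1$;*

*(c) $\ell=1$, $N=5$ and $r=3$.*

*Proof.* For $f(y)=\sum_{s\in E}c_se^{\mathrm is^Ty}$, write $\|f\|_*=\sum_s|c_s|$. Let $\mathrm{Maj}$ be the multilinear polynomial on $\mathbb R^N$ that equals $\mathrm{sign}(\sum_ku_k)$ on $\{-1,1\}^N$. It is odd. If more than half of its arguments equal $1$, it equals $1$ for all real values of the others, because a multilinear polynomial is determined by its values on the cube.

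(a) Let $f(y)$ be $\mathrm{Maj}$ evaluated at $u_k=\sin(d_k/2-y_k)/\sin(d_k/2)$. Then $f(A)=1$, $f(d+A')=-1$ and $\|f\|_*\le C\delta^{-N}$. Taking expectations gives $2\le2\tau\|f\|_*$.

(b) Take $A,A'$ independent and put $D=A-A'$, which is $2\ell$-sparse. Multiply the difference defining $\tau$ by $e^{-\mathrm is^Td}\overline{\varphi_{A'}(s)}$ and take imaginary parts. This gives $|\mathbb E\sin\{s^T(d-D)\}|\le2\tau$. Hence

$$|\mathbb Ef(d-D)|\le2\tau\|f\|_*\qquad\text{for every odd }f. \tag{3}$$

Put $U_k=\sin(d_k-D_k)/\sin d_k$. At least $2\ell+1$ of the $U_k$ equal $1$, so $\mathrm{Maj}(U)=1$. Thus (3) gives $1\le C\tau\delta^{-N}$.

(c) Keep the notation of (b). Let $\zeta=\tau/\delta^3$, and write $\approx$ for equality up to an absolute constant times $\zeta$. We derive a contradiction when $\zeta$ is smaller than an absolute constant. Define

$$V_k(y)=1-\frac{\sin(d_k-y)}{\sin d_k},\qquad W_k(y)=\cos(d_k-y)-\cos d_k .$$

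Both functions vanish at $0$. When the argument is omitted it is $D_k$, so that $U_k=1-V_k$.

*Step 1: low-order moments.* Indices within a product are distinct throughout. By (3), a product of one or three $U$'s and any number of $W$'s has expectation $\approx0$. Since $D$ is 2-sparse, a product of three factors of type $V$ or $W$ vanishes.

From $\mathbb EU_j\approx0$ we get $\mathbb EV_j\approx1$. Put $z_{jk}=\mathbb EV_jV_k-2/3$. Expanding $\mathbb EU_jU_kU_l\approx0$ gives $z_{jk}+z_{jl}+z_{kl}\approx0$. Summing over all ten triples shows that the total $z_+$ of the ten $z_{jk}$ is $\approx0$. Summing over the three triples containing $\{j,k\}$ and the triple disjoint from it gives $2z_{jk}+z_+\approx0$. Hence $z_{jk}\approx0$.

Next, $\mathbb EW_jW_k=\mathbb EW_jW_kU_l\approx0$. From $\mathbb EW_jU_k\approx0$ we get $\mathbb EW_jV_k\approx\mathbb EW_j$, and therefore $0\approx\mathbb EW_jU_kU_lU_{l'}\approx-2\mathbb EW_j$. In summary,

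$$\mathbb EV_j\approx1,\qquad\mathbb EV_jV_k\approx\tfrac23,\qquad\mathbb EW_jV_k\approx0,\qquad\mathbb EW_jW_k\approx0. \tag{4}$$

*Step 2: factorization.* Since $A$ and $A'$ are 1-sparse, any functions $f_1,f_2$ vanishing at $0$ satisfy

$$f_1(D_j)f_2(D_k)=f_1(A_j)f_2(-A_k')+f_1(-A_j')f_2(A_k),\qquad j\neq k.$$

Put $\mu_k=\mathbb EV_k(A_k)$, $\gamma_k=\mathbb EW_k(A_k)$ and $g_k=(\mu_k,100\gamma_k)^T$. Define $\mu_k',\gamma_k',g_k'$ in the same way from $-A_k'$. Independence and (4) give

$$g_jg_k'^{\,T}+g_j'g_k^T\approx\mathrm{diag}(2/3,\,0),\qquad j\ne k. \tag{5}$$

The squared Frobenius norm of the left side is

$$\|g_j\|^2\|g_k'\|^2+\|g_j'\|^2\|g_k\|^2+2\langle g_j,g_j'\rangle\langle g_k,g_k'\rangle .$$

Suppose that three indices had $\|g_k\|\|g_k'\|>1$. For two of them the last term would be nonnegative, and the squared norm would exceed $2$, contrary to (5). So at least three of the five indices satisfy $\|g_k\|\|g_k'\|\le1$. Call these indices good.

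*Step 3: the contradiction.* The function $G(y)=e^{\mathrm id_k}(e^{-\mathrm iy}-1)=W_k(y)-\mathrm iV_k(y)\sin d_k$ satisfies

$$G(y+y')=G(y)+G(y')+e^{-\mathrm id_k}G(y)G(y').$$

Take $y=A_k$ and $y'=-A_k'$, and then take imaginary parts and expectations. This yields

$$\mathbb EV_k=\mu_k+\mu_k'+\gamma_k\gamma_k'-\mu_k\mu_k'\sin^2d_k+(\mu_k\gamma_k'+\gamma_k\mu_k')\cos d_k .$$

For a good index, the terms after $\mu_k+\mu_k'$ total at most $10^{-4}+0.01+0.02$ in absolute value. Thus $|\mu_k+\mu_k'|\le1.05$ for small $\zeta$. Among three good indices, choose $j\neq k$ with $(\mu_j-\mu_j')(\mu_k-\mu_k')\ge0$. By (5),

$$\tfrac43\approx2(\mu_j\mu_k'+\mu_j'\mu_k)=(\mu_j+\mu_j')(\mu_k+\mu_k')-(\mu_j-\mu_j')(\mu_k-\mu_k')\le1.05^2 .$$

This is impossible for small $\zeta$. ∎

### A.2. The Upper Bounds

Let $|f|_\alpha$ be the $\lceil\alpha m\rceil$th largest of $|f(t_1)|,\dots,|f(t_m)|$. For fixed $0<\alpha<H$ and all large $m$,

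$$|f|_\alpha\ge c\sup_t|f(t)|\qquad\text{for all }f\in\mathcal S. \tag{6}$$

To see this, take a knot interval on which $|f|$ has the same supremum as on $[0,1]$. There $f$ is a polynomial of degree less than $q$. By the Remez inequality, for small $c$ the part of that interval where $|f|<c\sup|f|$ has length at most $(H-\alpha)/2$. The remainder consists of at most $2q$ intervals of total length at least $(H+\alpha)/2$. It therefore contains at least $\alpha m$ grid points when $m$ is large.

**The estimator $\hat\beta$.** Take $(N,r)$ from case (c) of Lemma 1 for Theorem 1, from case (a) for Theorem 3(i), and from case (b) for Theorem 3(iii). In each case we can fix $\alpha$ with $(N-1)v<\alpha<H$.

Let $T$ be separated. Since $1-\cos y\le(2|y|)^{1/2}$, condition (A3) gives $1-\lambda_T(s)\le N(2\omega\sigma)^{1/2}\le1/2$. Hence $\theta_T=(\beta_T,\lambda_T)\in\Theta$. Symmetry and independence give $\mathbb E\Phi_{iT}\in\mathcal C_{\theta_T}(x_i)$. Put

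$$Z_T=\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\langle u(x_i),\Phi_{iT}-\mathbb E\Phi_{iT}\rangle\Big|.$$

To bound $Z_T$ we use two published facts. The real field with restricted analytic functions is o-minimal (van den Dries, 1986). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).

By Carathéodory's theorem, $\mathcal K$ is semialgebraic. The sines and cosines in $\mathcal C_\theta(x)$ have bounded arguments, and the point of least norm is given by a first-order formula. So $(\theta,\theta',x)\mapsto u_{\theta,\theta'}(x)$ is definable, and each real coordinate of $\mathcal U$ is a bounded VC-subgraph class. Its covering numbers in the empirical $L_2$ norm on $x_1,\dots,x_n$ are therefore polynomial, uniformly in the design. Hoeffding's inequality and Dudley's entropy bound give $\mathbb EZ_T\le Cn^{-1/2}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8).

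Taking $y=\mathbb E\Phi_{iT}$ in the definition of $\mathcal L_T$ shows that $\mathcal L_T(\theta_T)\le Z_T$. For any $\theta$, convexity gives

$$\langle u_{\theta_T,\theta}(x),y-y'\rangle\ge\mathrm{dist}\{\mathcal C_{\theta_T}(x),\mathcal C_\theta(x)\}\qquad\text{for }y\in\mathcal C_{\theta_T}(x),\ y'\in\mathcal C_\theta(x).$$

It follows that

$$\mathcal L_T(\theta)\ge\frac1n\sum_i\mathrm{dist}\{\mathcal C_{\theta_T}(x_i),\mathcal C_\theta(x_i)\}-Z_T .$$

Let $\Delta=\hat\beta-\beta$. We compare the criterion (2) at $\hat\beta$ and at $\beta$, and apply Lemma 1 with $d_k=\omega x_i^T\Delta(t_k)$, noting that $|d_k|\le1/10$. This gives

$$\frac1n\sum_i\sum_T\min_{k\in T}|x_i^T\Delta(t_k)|^r\le C\sum_TZ_T .$$

A set of $J=\lceil\alpha m\rceil$ grid indices has at least

$$\binom{J-(N-1)(w-1)}{N}\ge\frac{\{\alpha-(N-1)v\}^Nm^N}{N!}$$

separated subsets, namely those whose ranks within the set differ by at least $w$. For each $i$, apply this to the $J$ indices where $|x_i^T\Delta|$ is largest. There are at most $m^N/N!$ separated sets in all, so

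$$\mathbb E\,\frac1n\sum_i|x_i^T\Delta|_\alpha^r\le C\{\alpha-(N-1)v\}^{-N}n^{-1/2}. \tag{7}$$

The spline structure was not used in deriving (7). By (A1) and (6), $\mathrm{ISE}(\hat\beta)\le Cn^{-1}\sum_i|x_i^T\Delta|_\alpha^2$. Since $r\ge2$, Jensen's inequality gives $\mathbb E\,\mathrm{ISE}(\hat\beta)\le Cn^{-1/r}$. This proves the claim about $\hat\beta$ in Theorem 1, and parts (i) and (iii) of Theorem 3.

**The estimator $\tilde\beta$.** Let $\psi(y)=ye^{-y^2/h}$, a positive multiple of $\phi_h'$. Then $\psi'\ge-0.45$ everywhere, and $\psi'\ge0.8$ on $|y|\le\sqrt h/4$. Markov's inequality gives $\mathbb P(|\epsilon_{ik}|>100\sigma)\le0.1$, so $\mathbb E\psi'(\epsilon_{ik}-y)\ge1/2$ for $|y|\le2ML$. As $\mathbb E\psi(\epsilon_{ik})=0$, we obtain $y\,\mathbb E\psi(\epsilon_{ik}-y)\le-y^2/2$ on that range.

Let $\hat\eta$ be the proportion of nonzero $B_i$, so that $\mathbb E\hat\eta^2\le\eta^2+1/n$. Put

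$$S_k=\sup_{\|a\|\le2L}\Big\|\frac1n\sum_ix_i\{\psi(\epsilon_{ik}-x_i^Ta)-\mathbb E\psi(\epsilon_{ik}-x_i^Ta)\}\Big\|.$$

Since $\psi$ is bounded and Lipschitz, the entropy bound gives $\mathbb ES_k^2\le C/n$. Let $\Delta_k=\tilde\beta(t_k)-\beta(t_k)$. First-order optimality on the convex set $\mathcal B$ yields

$$0\le\frac1{nm}\sum_{i,k}x_i^T\Delta_k\,\psi\{\epsilon_{ik}+B_i(t_k)-x_i^T\Delta_k\}\le\frac1m\sum_k\Big\{-\frac{\rho_0}2\|\Delta_k\|^2+\|\Delta_k\|(S_k+C\hat\eta)\Big\}.$$

The Cauchy–Schwarz inequality and (6) now give

$$\mathbb E\,\mathrm{ISE}(\tilde\beta)\le C(n^{-1}+\eta^2). \tag{8}$$

This argument uses symmetry only of each $\epsilon_{ik}$ separately. Choosing $\tilde\beta$ when $\eta\le n^{-1/6}$ and $\hat\beta$ otherwise proves the upper bound in Theorem 1. ∎

### A.3. The Lower Bound in Theorem 1

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose that two models differ by a constant $d$ in one coefficient, and that the $\chi^2$ divergence between the two laws of each curve is at most $1/(4n)$. Then the total variation distance between the samples is below $1/2$. Every test errs with probability at least $1/4$ under one of the models, and every estimator has maximal risk at least $d^2/16$.

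Gaussian errors that are constant in $t$, with no bumps, give the bound $c/n$. It remains to construct such a pair of models with $d=c\min(\eta,n^{-1/6})$.

Let $K=\lceil2/v\rceil$. Identify $y\in\mathbb R^K$ with the step function equal to $y_k$ on $((k-1)/K,k/K]$. For $m\ge4/v$, the grid points in each such interval form a window. Hence 1-sparse vectors are bumps. Write $\hat f(\xi)=\int e^{\mathrm i\xi^Ty}f(y)\,dy$.

*Step 1: a band-limited density.* Let $g(y)=(2/\pi)(1+y^2)^{-2}$, for which $\hat g(\xi)=(1+|\xi|)e^{-|\xi|}$. Convolve $g$ with an even Schwartz probability density whose Fourier transform is nonnegative and compactly supported. Rescale the result to a density $z_0$ with $\int|y|^{1/2}z_0(y)\,dy\le\sigma^{1/2}/2$. Then $\hat z_0\ge0$ is supported in some interval $[-\Omega,\Omega]$. Moreover, $z_0(y)\asymp(1+|y|)^{-4}$ and

$$|z_0^{(j)}(y-y')|\le C(1+|y'|)^4z_0(y),\qquad 0\le j\le3. \tag{9}$$

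Let $Z\in\mathbb R^K$ have density $z(y)=\prod_kz_0(y_k)$.

*Step 2: large bumps that imitate a small shift.* Choose an even Schwartz function $\kappa$ such that $\hat\kappa$ is compactly supported, $0\le\hat\kappa\le1$, and $\hat\kappa=1$ on $[-\Omega,\Omega]$. Choose a smooth, even, compactly supported $\psi_0$ with $0\le\psi_0\le1$ and $\psi_0=1$ on $[-e_0,e_0]$.

The operator $u\mapsto\psi_0\cdot(\kappa*u)$ on $L_2(\mathbb R)$ is Hilbert–Schmidt. A fixed point $u$ must satisfy $\|\kappa*u\|_2=\|u\|_2$. Then both $u$ and $\hat u$ have compact support, so $u=0$. By the Fredholm alternative, the equation $u=\psi_0\cdot(\kappa*u+\kappa')$ has a unique solution. It is smooth and compactly supported, and by uniqueness it is real and odd.

Put $\nu=u-\kappa*u-\kappa'$. This is an odd Schwartz function that vanishes on $[-e_0,e_0]$, and $\hat\nu(\xi)=\mathrm i\xi$ for $|\xi|\le\Omega$.

For $|b|\le a\le1/(K\|\nu\|_1)$, let $Q_{a,b}$ be the law that has density $a|\nu|+b\nu$ on each coordinate axis of $\mathbb R^K$ and puts its remaining mass $1-aK\|\nu\|_1$ at the origin. On $[-\Omega,\Omega]^K$ its characteristic function is $1+aR+\mathrm ibS$, where

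$$R=\sum_k\int(\cos\xi_ky-1)|\nu(y)|\,dy,\qquad S=\sum_k\xi_k .$$

*Step 3: symmetry up to third order.* Let $A\sim Q_{2d,2d}$ and $A',A''\sim Q_{4d,d}$ be independent of each other and of $Z$. Let $f_d$ be the density of $G=Z+A-A'-d\mathbf 1$. Then

$$\hat f_d=\hat z\,(1+2dR+2\mathrm idS)(1+4dR-\mathrm idS)e^{-\mathrm idS}=\hat z\,\big\{1+6dR+d^2(8R^2+\tfrac52S^2)+O(d^3)\big\}.$$

The density $f_d(y)$ has the form $\sum_{j=0}^2d^j(z*\mathsf m_j)(y+d\mathbf 1)$, where the signed measures $\mathsf m_j$ do not depend on $d$ and have finite absolute moments of all orders. By (9), $|\partial_d^jf_d(y)|\le Cz(y)$ for $j\le3$ and small $d\ge0$. We may therefore differentiate under the Fourier integral.

The coefficients of $1$, $d$ and $d^2$ in $\hat f_d$ are real, so $\partial_d^jf_d$ is even at $d=0$ for $j\le2$. Taylor's theorem gives, for small $d$,

$$|f_d(y)-f_d(-y)|\le Cd^3z(y),\qquad f_d(y)\ge z(y)/2 .$$

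Let $G^\circ$ be independent of $A''$, with the symmetric density $\{f_d(y)+f_d(-y)\}/2$. The $\chi^2$ divergence between the laws of $G$ and $G^\circ$ is at most $Cd^6$.

*Step 4: the two models.* Set $\beta_j=0$ for $j\ge2$ and consider the following models.

| Intercept $\beta_1$ | Error | Bump | Observed curve |
|---|---|---|---|
| $0$ | $Z+A''-A'$ | $A$ | $G+A''+d\mathbf 1$ |
| $d$ | $G^\circ$ | $A''$ | $G^\circ+A''+d\mathbf 1$ |

Both errors are symmetric and independent of the corresponding bump. Their coordinates have absolute moments of order $1/2$ at most $\sigma^{1/2}/2+Cd+d^{1/2}$. Each bump is nonzero with probability at most $4dK\|\nu\|_1$, and then has absolute height above $e_0$.

Thus (A2)–(A4) hold for $d=c\min(\eta,n^{-1/6})$ with small $c$. Adding $A''+d\mathbf 1$ and restricting to the grid cannot increase the $\chi^2$ divergence. It is therefore at most $Cd^6\le1/(4n)$. ∎

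### A.4. Proof of Theorem 2

Keep $g$, $\kappa$ and $Z$ from Section A.3. There is a constant $C_1$ such that $|\kappa(y-d)-\kappa(y)|\le C_1d\,g(y-d)$ for $0\le d\le1$. Put $\pi_0=C_1d$, with $d=c\eta$ so small that $K\pi_0\le\eta$. The function

$$f(y)=\pi_0g(y-d)+(1-\pi_0)\{\kappa(y-d)-\kappa(y)\}$$

satisfies $0\le f(y)\le2\pi_0g(y-d)$ and has integral $\pi_0$. Let $B$ be independent of $Z$, with density $f$ on each coordinate axis and its remaining mass at the origin. For $|\xi|\le\Omega$,

$$\mathbb Ee^{\mathrm i\xi B_k}=1-\pi_0+\hat f(\xi)=e^{\mathrm id\xi}\{1-\pi_0+\pi_0\hat g(\xi)\}.$$

Put $\epsilon=Z$ and $\epsilon^*=Z+B-d\mathbf 1$. Each coordinate of $\epsilon^*$ is integrable and has the nonnegative characteristic function $\varphi^*=\hat z_0(1-\pi_0+\pi_0\hat g)$. It is therefore symmetric with mean zero, and $\mathbb E\phi_h'(\epsilon_k^*)=0$. Also, $\mathbb E\phi_h''(\epsilon_k^*)$ is a positive multiple of $\int\xi^2e^{-h\xi^2/4}\varphi^*(\xi)\,d\xi>0$. So (C4) holds.

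The contaminated sample with $\beta=0$ is thus also an uncontaminated sample with intercept $d$ and errors $\epsilon^*$. This proves (ii).

For small $c$, we have $d\le L$ and $\mathbb E|\epsilon_k^*|^{1/2}\le\sigma^{1/2}$. Apply (8) to the uncontaminated description of the sample. It shows that $\tilde\beta$ has expected squared distance at most $C/n$ from $(d,0,\dots,0)^T$. Its risk at $\beta=0$ is then at least $d^2/2-C/n$. Together with the general lower bound $c/n$ and with (8), this proves (i). ∎

### A.5. The Lower Bounds in Theorem 3

**Lemma 2.** *For all $J,\ell\ge1$ and $\eta\in(0,1]$, there are finitely supported $\ell$-sparse random vectors $A,A'\in\mathbb R^J$, each nonzero with probability at most $\eta$, such that $A$ and $\mathbf 1+A'$ have the same mixed moments up to order $2\ell$.*

*Proof.* Let $\mathcal V_\ell\subset\mathbb R^J$ be the set of $\ell$-sparse vectors. We first prove the following claim.

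*If a polynomial $P$ of degree at most $2\ell$ is bounded below on $\mathcal V_\ell$ and bounded above on $\mathbf 1+\mathcal V_\ell$, then it is constant on the union of these sets.*

The claim is trivial if $\ell=0$ or $J=0$. We use induction on $\ell$. Write $P=\sum_jy_1^jP_j(y_2,\dots,y_J)$, and let $\mathcal V^-$ be the set of $(\ell-1)$-sparse vectors in $\mathbb R^{J-1}$. As a function of $y_1$, the polynomial $P$ is bounded below when $(y_2,\dots,y_J)\in\mathcal V^-$. It is bounded above when $(y_2,\dots,y_J)\in\mathbf 1+\mathcal V^-$.

Suppose that some $P_j$ with $j\ge1$ does not vanish identically on $\mathcal V^-\cup(\mathbf 1+\mathcal V^-)$, and take the largest such $j$. One-sided boundedness forces $j$ to be even, with $P_j\ge0$ on $\mathcal V^-$ and $P_j\le0$ on $\mathbf 1+\mathcal V^-$. Since $\deg P_j\le2\ell-2$, the induction hypothesis makes $P_j$ constant on the union, and hence zero there. This is a contradiction.

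So $P$ is constant along these lines, and the same holds in every coordinate direction. Changing one coordinate at a time gives $P=P(0)$ on $\mathcal V_\ell$ and $P=P(\mathbf 1)$ on $\mathbf 1+\mathcal V_\ell$.

Every monomial of $P-P(0)$ therefore involves more than $\ell$ variables. Hence the derivative of $t\mapsto P(t\mathbf 1)$ has a zero of order at least $\ell$ at $0$, and likewise at $1$. Its degree is at most $2\ell-1$, so it vanishes identically. Thus $P(0)=P(\mathbf 1)$, which proves the claim.

Now let $\mathbf m(y)$ be the vector of monomials of degree at most $2\ell$. Consider the convex sets

$$(1-\eta)\mathbf m(0)+\eta\,\mathrm{conv}\,\mathbf m(\mathcal V_\ell),\qquad(1-\eta)\mathbf m(\mathbf 1)+\eta\,\mathrm{conv}\,\mathbf m(\mathbf 1+\mathcal V_\ell).$$

If they were disjoint, some linear functional would separate them without being constant on their union (Rockafellar, 1970, Theorem 11.3). The corresponding polynomial would contradict the claim. A common point of the two sets gives the laws of $A$ and $A'$. ∎

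**Proof of Theorem 3(ii).** We may assume $\eta\le1/2$. With $K=\lceil 2/v\rceil$ and $J=2K+1$, let $f_1,\dots,f_J$ be the piecewise linear hat functions on $[0,1]$ with mesh $1/(2K)$. They sum to one, and on the grid each is supported in a window.

The reproducing kernel Hilbert space of $e^{-|s-t|}$ on $[0,1]$ is the first-order Sobolev space, which contains each $f_k$. Restriction to the grid does not increase the reproducing kernel norm. Hence the vectors of grid values satisfy $f_k^T\Gamma^{-1}f_k\le C$, uniformly in $m$.

Fix any $j\le p$, and let $A_i,A_i'$ be independent copies of the vectors in Lemma 2. Compare the models

$$\beta_j\equiv0,\quad B_i=dx_{ij}\sum_kA_{ik}f_k\qquad\text{and}\qquad\beta_j\equiv d,\quad B_i=dx_{ij}\sum_kA_{ik}'f_k,$$

with all other coefficients zero. In both, $\Gamma^{-1/2}Y_i$ is a standard normal vector plus an independent shift of norm at most $Cd$. The two shift laws have equal moments up to order $2\ell$. Let $\Pi$ be their difference, let $p_0,p_1$ be the two mixture densities, and let $p_*$ be the standard normal density.

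The first shift is zero with probability at least $1/2$, so $p_0\ge p_*/2$. For small $d$,

$$\int\frac{(p_1-p_0)^2}{p_0}\le2\iint e^{a^Ta'}\,\Pi(da)\Pi(da')=2\sum_{k>2\ell}\frac1{k!}\iint(a^Ta')^k\,\Pi(da)\Pi(da')\le Cd^{4\ell+2}.$$

The two-point method with $d=cn^{-1/(4\ell+2)}$ completes the proof. ∎

**Proof of Theorem 3(iv).** Let $d=\min(L,\sigma)$ and take $m$ large. If $v>1/(2\ell)$, partition the grid into two sets, each a union of at most $\ell$ windows, with indicators $I_1,I_2$. Intercept $0$ with bump $dI_1$ gives the same data as intercept $d$ with bump $-dI_2$.

If $v>1/(4\ell)$, use four such sets. With independent random signs $s_1,s_2$, put $R_1=ds_1(I_1-I_2)$ and $R_2=ds_2(I_3-I_4)$. The vectors

$$B=d(I_1+I_2)+R_1,\qquad B'=-d(I_3+I_4)+R_2$$

are each supported on one of the four sets. Moreover, $B+R_2=d\mathbf 1+B'+R_1$. Thus intercept $0$ with error $R_2$ cannot be distinguished from intercept $d$ with error $R_1$. ∎

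**Proof of Corollary 1.** A selection error implies $\mathrm{ISE}(\hat\beta)\ge b_n^2/4$, so the first statement follows from Theorem 1 and Markov's inequality. For the second, use the two models in the proof of Theorem 3(ii), with $\ell=1$ and $\Gamma=\sigma^2(e^{-|t_j-t_k|})_{j,k}$. They have different sets of relevant predictors, the nonzero coefficient has norm $cn^{-1/6}$, and every test errs with probability at least $1/4$ under one of them. ∎

## REFERENCES

Alqallaf, F., Van Aelst, S., Yohai, V. J., & Zamar, R. H. (2009). Propagation of outliers in multivariate data. *The Annals of Statistics*, 37, 311–331.

Bordes, L., Mottelet, S., & Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, 34, 1204–1232.

Butucea, C. & Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41, 227–239.

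Cai, T. T. & Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39, 2330–2355.

Cai, X., Xue, L., & Cao, J. (2022). Robust estimation and variable selection for function-on-scalar regression. *The Canadian Journal of Statistics*, 50, 162–179.

Diakonikolas, I., Iakovidis, G., Kane, D. M., & Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Diakonikolas, I., Iakovidis, G., Kane, D. M., & Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Hammouda, I., Ndaoud, M., & Seghouane, A.-K. (2024). Robust regression under adversarial contamination: Theory and algorithms for the Welsch estimator. arXiv:2412.19183.

Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46, 2844–2870.

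Hunter, D. R., Wang, S., & Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *The Annals of Statistics*, 35, 224–251.

Kalogridis, I., Nagy, S., & Cavazzutti, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

Kalogridis, I. & Van Aelst, S. (2023). Robust optimal estimation of location from discretely sampled functional data. *Scandinavian Journal of Statistics*, 50, 411–451.

Kotekal, S. & Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory*, 71.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 377–384.

Liu, Z., Park, J., Rekatsinas, T., & Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *International Conference on Machine Learning*; arXiv:2002.04137.

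Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15, 189–193.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, Q., Chai, S., & Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Wang, X., Jiang, Y., Huang, M., & Zhang, H. (2013). Robust variable selection with exponential squared loss. *Journal of the American Statistical Association*, 108, 632–643.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 1981–2007.

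Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13, 768–774.
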